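# Price Based Protocols for Arbitrary Concave Utilities: Nearly Tight Bounds on Convergence Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of communication it takes to divide $m$ divisible resources fairly among $n$ agents with arbitrary concave, non-decreasing utilities. An allocation is $\alpha$-fair if it is an $\alpha$-approximation for all canonical (symmetric, concave, non-decreasing) welfare functions at once. Let $\rho$ bound $n$, $m$, and the ratio between the agents' values for the whole supply. We give a price based protocol which, from any state, reaches an $O(\log\rho)$-fair allocation in $O(n\log^2\rho)$ rounds and remains $O(\log\rho)$-fair afterward. This answers a question of Goel and Nazerzadeh, whose protocols need Leontief utilities.

Our main result is that nearly linear time is unavoidable. Every randomized scheme with $r\ge1$ rounds of simultaneous, polynomially long messages loses a factor $\Omega(n/r)$. This holds even if the only goal is to approximate the total utility, the minimum utility, the Nash welfare, or a market equilibrium. The bound is unconditional. It uses polynomially many resources, and agents who choose among exponentially many routes. It is also tight: for polynomially bounded $\rho$ and $1\le r\le n^{1-\epsilon}$, the best fairness ratio attainable in $r$ rounds is $\Theta(n/r)$.

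## 1 Introduction

A planner who shares out bandwidth, or any other divisible resource, seldom has an agreed formula for weighing one user's gain against another's. If a logarithmic loss is acceptable then no formula is needed, because one allocation approximates all symmetric concave welfare functions together [18, 12]. Cho and Goel [7] showed how prices can lead the flows in a network to such an allocation. Goel and Nazerzadeh [13] extended this to Leontief utilities, and proved convergence from any state in time nearly linear in the number of agents. Their first open problem asks whether these results hold for arbitrary concave utilities.

There are two things to decide: whether prices still work, and how fast any method can be. One might hope for a polylogarithmic number of rounds. That many suffice for fixed routes [7], for explicit packing programs [19, 4, 20], and for approximate welfare maximization in subadditive auctions [9]. Moreover, concave economies are the classical setting in which a single price vector certifies efficiency (see [23]).

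We show that prices still work, in nearly linear time, and that no method is substantially faster. We construct random economies in which, with high probability, all $n$ agents can have utility 1 at the same time. Yet $r$ rounds of communication produce an expected total utility of only $O(r)$. Although all agents speak in every round, each round serves the equivalent of a constant number of them.

### Problem description

There are $n\ge2$ agents and $m$ resources, each scaled to have capacity 1. Agent $i$ has a continuous, concave, non-decreasing utility $u_i:\mathbb R_+^m\to\mathbb R_+$ with $u_i(0)=0$. An allocation gives agent $i$ a bundle $y_i$, and is *feasible* if $\sum_iy_i\le\mathbf 1$. Its utility vector $\mathbf x$ has entries $x_i=u_i(y_i)$.

We assume that every agent values the whole supply, and use a common scale in which $1\le u_i(\mathbf 1)\le u_{\max}$. The numbers $n$, $m$ and $u_{\max}$ are public. Let
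$$\rho=\max\{n,m,u_{\max}\}.$$
For Leontief utilities this is at most the square of the parameter $\rho$ of [13].

A welfare function $U:\mathbb R_+^n\to\mathbb R$ is *canonical* if it is symmetric, concave and non-decreasing, and $U(0)=0$.

**Definition 1.** A feasible allocation with utility vector $\mathbf x$ is *$\alpha$-fair* if $\alpha U(\mathbf x)\ge U(\mathbf x')$ for every canonical $U$ and the utility vector $\mathbf x'$ of every feasible allocation.

A *route utility* is given by a finite list of nonzero vectors $a_{i\ell}\in\mathbb R_+^m$, called routes:
$$u_i(y)=\max\Big\{\sum_\ell f_\ell:\ f\ge0,\ \sum_\ell f_\ell\,a_{i\ell}\le y\Big\}.$$
It is concave and homogeneous of degree one. A Leontief utility is the case of one route.

**Price based protocols.** Each agent holds some bundles, which form its state. In every round, each resource computes prices from the amounts of that resource currently held. Each agent then updates its state using these prices and its own utility. The initial state is arbitrary.

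This adapts the model of [13] in three ways. The state consists of bundles, since a utility level no longer determines consumption. Time is discrete, so it cannot be shortened by changing a rate parameter. Finally, *convergence time* is the number of rounds after which the allocation is permanently feasible and $\alpha$-fair. We do not require the state to approach a single point.

The lower bound holds in a much more permissive model, that of [9].

**Definition 2.** An *$(r,B)$-scheme* has $r$ rounds. In each round the agents simultaneously write $B$ bits each on a public board. After the last round each agent chooses its own bundle. An agent's messages and bundle may depend in any way on its utility, the board, and public or private random bits. If the chosen bundles are infeasible, all utilities count as zero.

Anything that a resource or a coordinator could compute from the messages can also be computed by every agent. Schemes therefore include all price based protocols with messages of finite precision, started from a fixed state, even if prices are nonlinear, personalized or history dependent.

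### Our Results

1. **A protocol** (section 3). For arbitrary concave utilities, a price based protocol becomes $O(\log\rho)$-fair in $O(n\log^2\rho)$ rounds. Each resource observes only $O(\log\rho)$ aggregate loads. No allocation rule has a better worst case ratio as a function of $\rho$, up to a constant.

2. **A lower bound** (section 4). An $(r,B)$-scheme that is $\alpha$-fair with probability $2/3$ must satisfy
$$r+1\ \ge\ \frac{n}{3\alpha\,(8+\log_nB)},$$
even for route utilities with $\rho=n^7$. The same bound holds for approximating any single homogeneous canonical function. Up to a constant, it also holds for approximate equilibria of exchange economies with equal endowments.

3. **A matching algorithm** (section 2). For $1\le r\le n$, there is an $r$-round scheme with messages of $O(nm\log\rho)$ bits and fairness ratio $O\big(\frac nr\cdot\frac{\log\rho}{\log(1+n/r)}\big)$. For polynomial $\rho$ and $B$, the optimal ratio is thus $\Theta(n/r)$ whenever $1\le r\le n^{1-\epsilon}$.

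4. **Dependence on the number of routes** (section 5). Suppose each agent has at most $R$ routes, with coefficients at most $\rho$. For polynomial $\rho$ and $B$, and $\alpha$ at least a constant times $\log\rho$, the number of rounds needed is $1+\min\{n/\alpha,\log R\}$ up to polylogarithmic factors. In particular, the very long route lists in our lower bound are necessary.

The lower bound is the main contribution. The upper bounds are assembled from known techniques, credited below.

### Related Work

Simultaneous approximation for bandwidth allocation was studied by Kumar and Kleinberg [18]. Goel and Meyerson [12] connected it to majorization [16] and showed that logarithmically fair solutions exist for general convex programs. The idea of averaging logarithmically many solutions, one for each scale, comes from this work. Cho and Goel [7] gave a distributed algorithm that takes $O(\log^2\rho)$ iterations for fixed routes from a prescribed start, and extended it to multi-path routing. The protocols of [7, 13], which may start anywhere, allow one route per agent.

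For a single min-max objective, price directed decomposition takes a number of iterations nearly linear in the number of blocks or in the width [14, 24]. We use the exponential prices of these papers. Lower bounds for such methods were proved by Grigoriadis and Khachiyan [15] and by Klein and Young [17], and Nemirovski [22] proved lower bounds for parallel convex optimization with a local oracle. All three restrict the questions that may be asked. In our model an agent may send any function of its entire utility.

Dobzinski, Nisan and Oren [9] initiated the study of rounds in welfare maximization. Later lower bounds, for matchings [1, 6] and for subadditive auctions [2], are sub-logarithmic, and logarithmically many rounds suffice in those settings. We know of no earlier polynomial lower bound in this model for an approximate allocation problem that can be solved with polynomial communication.

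Our proof uses round elimination [21, 25], in the multi-party form developed by Alon, Nisan, Raz and Weinstein [1] and Assadi [2]. Hiding a pointer in the intersection of the players' inputs is an idea of Assadi, Chen and Khanna [3]. What is new is the economy. Each level of its recursion needs no new agents, adds only polynomially many resources, and concedes only one unit of welfare. The recursion can therefore run for linearly many levels.

## 2 Tiered Allocations

### 2.1 Tiers

The *tiers* are the numbers $\tau=2^k/n$, for integers $k\ge0$, with $\tau\le u_{\max}$. Let $K=O(\log\rho)$ be the number of tiers, and let $\lambda=1/(4n)$. Define
$$\mathrm{OPT}_\tau=\max_{y\text{ feasible}}\ \sum_i\min\{u_i(y_i),\tau\}.$$
All our upper bounds use the following criterion, which is proved in appendix A.

**Lemma 1.** *Let $\mathbf x$ be the utility vector of a feasible allocation, and let $\beta\ge1$. If $\sum_i\min\{\beta x_i,\tau\}\ge\mathrm{OPT}_\tau-\lambda$ for every tier $\tau$, then the allocation is $4\beta$-fair.*

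We often use that $u_i(y/\beta)\ge u_i(y)/\beta$ for $\beta\ge1$. To *round up* a bundle means to round each coordinate up to a multiple of $1/n$. Rounding up one bundle per agent adds at most 1 to the total on each resource.

### 2.2 The Coordinated Algorithm

The algorithm uses prices to merge all resources into one, namely money. A single round then suffices to divide the money well for all tiers.

**Coordinated Algorithm.** Start with prices $l_j=1$. In each round $t=1,\dots,r$, let $L=\sum_jl_j$ and do the following.

1. For each $s\in\{1,\dots,n\}$, agent $i$ finds a best bundle $v_{i,s}\in[0,1]^m$ of cost at most $sL/n$. It reports this bundle rounded up, and reports $u_i(v_{i,s})$ rounded down to a multiple of $\lambda/n$.
2. For each tier $\tau$, choose budgets $s_i^\tau\in\{1,\dots,n\}$ with $\sum_is_i^\tau\le2n$ that maximize the sum of the reported utilities, each capped at $\tau$.
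3. Let $v_i^t$ be the bundle reported by agent $i$ for the budget $\max_\tau s_i^\tau$, and let $d^t=\sum_iv_i^t$. Multiply each $l_j$ by $1+d_j^t/r$.

At the end, agent $i$ receives $y_i=\frac1{\beta r}\sum_tv_i^t$, where
$$\beta=\frac nr\cdot\frac{\ln m+3K}{\ln(1+n/r)}\ \ge1 .$$

**Theorem 2.** *For $1\le r\le n$, the Coordinated Algorithm is an $(r,O(nm\log\rho))$-scheme whose allocation is $4\beta$-fair. For $r=n$ it is $O(\log\rho)$-fair.*

*Proof.* Steps 2 and 3 depend only on the board, so this is a scheme.

In each round the budgets used in step 3 sum to at most $2nK$. Including the rounding, $l\cdot d^t\le(2K+1)L\le3KL$. Thus $L$ grows by a factor of at most $1+3K/r$ per round, and every final price is at most $me^{3K}$. Since $0\le d_j^t\le n$, concavity of the logarithm gives
$$\sum_t\frac{d_j^t}{n}\ln\Big(1+\frac nr\Big)\le\sum_t\ln\Big(1+\frac{d_j^t}{r}\Big)\le\ln m+3K.$$
Hence $\sum_td_j^t\le\beta r$, and the allocation is feasible.

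Fix a tier $\tau$ and a round $t$, and let $y^*$ attain $\mathrm{OPT}_\tau$. The budgets $\max\{1,\lceil n\,(l\cdot y_i^*)/L\rceil\}$ are allowed in step 2, and each agent can afford $y_i^*$ with its budget. A larger budget cannot lower an agent's best utility, so
$$\sum_i\min\{u_i(v_i^t),\tau\}\ge\mathrm{OPT}_\tau-\lambda.$$
The left side is concave in the bundles. The inequality therefore also holds for their averages over $t$, which are the bundles $\beta y_i$. Since $\beta u_i(y_i)\ge u_i(\beta y_i)$, Lemma 1 applies. □

## 3 A Price Based Protocol

We now remove the coordinator and the prescribed start. Let $\mu=24\rho^2$ and $\gamma=1/(2n\ln\mu)$.

**Tiered Protocol.** Agent $i$ holds a bundle $z_i^\tau\in[0,1]^m$ for each tier $\tau$. Its allocation is $y_i=\frac1{15K}\sum_\tau z_i^\tau$. In every round, separately for each tier:

1. Resource $j$ measures the load $\Lambda_j=\sum_iz_{ij}^\tau$ and posts the price $l_j=\mu^{\Lambda_j-13}$.
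2. Agent $i$ finds a bundle $v_i\in[0,1]^m$ that maximizes $\min\{u_i(v),\tau\}-l\cdot v$, and rounds it up to $\hat v_i$.
3. Agent $i$ replaces $z_i^\tau$ by $(1-\gamma)z_i^\tau+\gamma\hat v_i$.

Step 3 is a conditional gradient step [10]. Fix a tier $\tau$ and drop it from the superscripts. Let $d=\sum_i\hat v_i$, and use primes for values after the round. Then $\Lambda_j'=(1-\gamma)\Lambda_j+\gamma d_j$, and both $\Lambda_j$ and $d_j$ lie in $[0,n]$.

**Lemma 3 (Feasibility).** *After $\lceil(\ln n)/\gamma\rceil$ rounds, and at all later times, $\Lambda_j\le15$ for every $j$.*

*Proof.* The empty bundle is available in step 2, so $l_jv_{ij}\le\tau$. If $\Lambda_j\ge14$, then $l_j\ge\mu\ge n\tau$. In this case $\hat v_{ij}\le1/n$ for all $i$, so $d_j\le1$ and
$$\Lambda_j'-1\le(1-\gamma)(\Lambda_j-1).$$
The load starts at no more than $n$, so it is below 14 at some point within the stated time. A load below 14 grows by at most $\gamma n<1$ in one round, and a load of at least 14 decreases. □

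Define
$$G_j=\frac{l_j}{2\ln\mu},\qquad\Phi=\sum_i\min\{u_i(z_i),\tau\},\qquad\Psi=\mathrm{OPT}_\tau-\Phi+\sum_jG_j .$$

**Lemma 4.** *In every round, $\Psi'\le(1-\gamma)\Psi+\gamma\lambda/2$.*

*Proof.* Fix $j$, and let $a=\gamma d_j\ln\mu$ and $c=\gamma\Lambda_j\ln\mu$. Both lie in $[0,1/2]$, so
$$e^{a-c}\le1+(a-c)+(a-c)^2\le1+2a-c/2 .$$
Since $G_j'=G_je^{a-c}$,
$$G_j'\le G_j+\gamma l_jd_j-\gamma l_j\Lambda_j/4.\tag{1}$$

Now compare each $v_i$ with agent $i$'s bundle in an allocation attaining $\mathrm{OPT}_\tau$. This gives
$$\sum_i\min\{u_i(v_i),\tau\}\ \ge\ \mathrm{OPT}_\tau+l\cdot\sum_iv_i-\sum_jl_j\ \ge\ \mathrm{OPT}_\tau+l\cdot d-2\sum_jl_j .$$
By concavity and monotonicity,
$$\Phi'\ge(1-\gamma)\Phi+\gamma\Big(\mathrm{OPT}_\tau+l\cdot d-2\sum_jl_j\Big).\tag{2}$$

Combining (1) and (2), and using $G_j\le l_j$,
$$\Psi'\le(1-\gamma)\Psi+\gamma\sum_jl_j\,(3-\Lambda_j/4).$$
A term of the sum is positive only if $\Lambda_j<12$, and then $l_j<1/\mu$. The sum is therefore at most $3m/\mu\le\lambda/2$. □

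**Theorem 5.** *From any initial state, after $O(n\log^2\rho)$ rounds and at all later times, the allocation of the Tiered Protocol is feasible and $60K$-fair.*

*Proof.* Once Lemma 3 applies, the allocation is feasible. At that time $l_j\le\mu^2$, so in each tier $\Psi\le n\tau+m\mu^2\le\mu^3$. By Lemma 4, after $\lceil4(\ln\mu)/\gamma\rceil$ further rounds we have $\Psi\le1/\mu+\lambda/2\le\lambda$ permanently. This implies $\Phi\ge\mathrm{OPT}_\tau-\lambda$. Since $15K\,u_i(y_i)\ge u_i(z_i^\tau)$ for every tier, Lemma 1 applies with $\beta=15K$. □

## 4 A Lower Bound on Convergence Time

The agents' routes will be indexed by the leaves of a tree. At one secret leaf the routes of different agents are disjoint. Every other route passes through one of a few bottlenecks that all agents share. A single agent cannot tell a bottleneck from any other resource, so the agents must compare their routes. We show that one round of comparison takes them only a few levels down the tree.

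### 4.1 The instances

Fix integers $b\ge2$, $D\ge1$ and $M\ge1$, and write $[b]=\{1,\dots,b\}$. The nodes of the tree are the strings over $[b]$ of length at most $D$. A *table* assigns a label in $[M]$ to every node other than the root.

**Definition 3.** The distribution $\mathcal D_D$ on $(X_1,\dots,X_n,s)$ is as follows. Choose a *secret leaf* $s\in[b]^D$ and labels $g_1,\dots,g_D\in[M]$, uniformly and independently. In every table $X_i$, the node $s_1\cdots s_d$ has label $g_d$, for $d=1,\dots,D$. All other labels in all tables are uniform and independent.

Given $s$, each single table $X_i$ is uniform. So $X_i$ is independent of $s$.

The resources are the triples in $[D]\times[b]\times[M]$. Agent $i$ has one route for each leaf $\sigma\in[b]^D$. It uses one unit of each of the resources
$$\big(d,\ c,\ X_i(\sigma_1\cdots\sigma_{d-1}c)\big),\qquad d\in[D],\quad c\in[b]\setminus\{\sigma_d\}.$$
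In words, the route uses the resources named by the *siblings* of the nodes on the path to $\sigma$. Agent $i$ has the corresponding route utility and is told $X_i$. We call the instance *good* if some feasible allocation gives every agent utility at least 1.

**Lemma 6.**

1. *For every agent, $1\le u_i(\mathbf 1)\le2$.*
2. *In a feasible allocation, the total flow of all agents on routes $\sigma\ne s$ is at most $D$.*
3. *If $M=n^3bD$, the instance is good with probability at least $1-1/(2n)$.*

*Proof.* Any one route can carry flow 1. Every route of agent $i$ uses at least one of the resources $(1,1,X_i(1))$ and $(1,2,X_i(2))$. This proves part 1.

Let $\sigma\ne s$, and let $d$ be the first position at which they differ. For every agent, route $\sigma$ uses the resource $(d,s_d,g_d)$. There are $D$ resources of this form, each of capacity 1. This proves part 2.

The routes of the agents for the leaf $s$ are determined by labels off the secret path, and these labels are independent. Two of these routes meet with probability at most $bD/M$. So all $n$ are disjoint except with probability $\binom n2bD/M\le1/(2n)$, which proves part 3. □

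### 4.2 Finding the secret leaf

Consider the following game on $\mathcal D_D$. Agent $i$ sees $X_i$, the agents communicate for $r$ rounds as in Definition 2, and then each agent names a leaf. The *score* is the expected fraction of agents that name $s$. Let $p(r,D)$ be the best possible score, with $n$, $b$, $M$ and $B$ fixed. Since $X_i$ is independent of $s$, we have $p(0,D)=b^{-D}$.

We write $H$ for entropy and $I$ for mutual information, both in bits. Besides the chain rule and the subadditivity of entropy, we use two standard facts [8].

- If $V_1,\dots,V_N$ are independent given $T$, then $\sum_wI(\Pi;V_w\mid T)\le I(\Pi;V_1,\dots,V_N\mid T)$.
- By Pinsker's inequality, the joint law of $(V,W)$ is within total variation distance $\sqrt{I(V;W)}$ of the product of its marginals.

**Lemma 7 (Round elimination).** *For all integers $r,D,h\ge1$,*
$$p(r,D+h)\le p(r-1,D)+\sqrt{nB/b^h}.$$

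*Proof.* Take an $r$-round strategy for depth $D+h$. By fixing its random bits we may assume that it is deterministic. Let $\Pi_i$ be the first message of agent $i$, which is a function of $X_i$. Let $\Pi=(\Pi_1,\dots,\Pi_n)$ and $N=b^h$.

Split the table $X_i$ into its top part $T_i$, consisting of the labels at depths $1,\dots,h$, and the $N$ subtables $X_i^w$ strictly below the nodes $w\in[b]^h$. Write $s=Js'$ with $J\in[b]^h$. Define
$$Z=(J,g_1,\dots,g_h),\qquad Y_i=X_i^J,\qquad Y=(Y_1,\dots,Y_n,s').$$
Let $O_i=(T_i,(X_i^w)_{w\ne J})$ be the rest of agent $i$'s table. Definition 3 gives three properties.

(a) $Y$ has law $\mathcal D_D$ and is independent of $Z$.

(b) Given $Z$, the variables $O_1,\dots,O_n,Y$ are mutually independent.

(c) $X_i$ is uniform and independent of $J$, and $Z$ is a function of $(T_i,J)$.

*The first round says little about $Y$.* The message $\Pi_i$ is a function of $(Z,O_i,Y_i)$. By (b), the messages are independent given $(Z,Y)$, and the conditional law of $\Pi_i$ depends only on $(Z,Y_i)$. Therefore
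$$I(\Pi;Y\mid Z)=H(\Pi\mid Z)-\sum_iH(\Pi_i\mid Z,Y_i)\le\sum_iI(\Pi_i;Y_i\mid Z).\tag{3}$$
For each $i$,
$$
\begin{aligned}
I(\Pi_i;Y_i\mid Z)&\le I(\Pi_i;Y_i\mid Z,T_i)\\
&=I(\Pi_i;X_i^J\mid T_i,J)\\
&=\frac1N\sum_wI(\Pi_i;X_i^w\mid T_i)\ \le\ \frac BN .
\end{aligned}
\tag{4}
$$
The first line holds because $T_i$ and $Y_i$ are independent given $Z$. The two equalities follow from (c). The last step holds because the subtables of one agent are independent given $T_i$, and $\Pi_i$ has $B$ bits.

By (a), (3) and (4), $I(Z,\Pi;Y)\le nB/N$. So the law of $(Z,\Pi,Y)$ is within distance $\sqrt{nB/N}$ of the law in which $(Z,\Pi)$ and $Y$ are drawn independently.

*The first round can be skipped.* We define a strategy for depth $D$, in which agent $i$ is given $Y_i$. The agents draw $(Z,\Pi)$ from its marginal law using public random bits. Agent $i$ privately draws $O_i$ from its conditional law given $(Z,\Pi_i,Y_i)$, choosing arbitrarily if this triple has probability zero. It then assembles a table $X_i$ of depth $D+h$. The agents treat $\Pi$ as the first round and run rounds $2,\dots,r$ of the original strategy. Each outputs the last $D$ symbols of the leaf it would have named.

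Suppose for a moment that $(Z,\Pi,Y)$ had its true joint law. Given $(Z,Y)$, the variables $O_i$ are independent, and fixing $\Pi$ places a separate condition on each of them. So they remain independent given $(Z,\Pi,Y)$, with exactly the laws from which the agents draw them. The simulation would then reproduce the original game, and its score would be at least the original score.

In fact $(Z,\Pi)$ is drawn independently of $Y$. This changes the score by at most the total variation distance $\sqrt{nB/N}$. The new strategy has $r-1$ rounds, and the lemma follows. □

### 4.3 Convergence time analysis

**Proposition 8.** *Given $r\ge0$, $B\ge1$ and $b\ge2$, let*
$$h=\big\lceil\log_b\big(n^3B(r+1)^2\big)\big\rceil,\qquad D=(r+1)h,\qquad M=n^3bD.$$
*On instances drawn from $\mathcal D_D$, every $(r,B)$-scheme has expected total utility at most $D+2$.*

*Proof.* Applying Lemma 7 $r$ times,
$$p(r,D)\le b^{-h}+r\sqrt{nB/b^h}\le(r+1)\sqrt{nB/b^h}\le1/n .$$

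We turn the scheme into a strategy for the game. If agent $i$ chooses a bundle $y_i\le\mathbf 1$, it computes route flows $(f_{i\sigma})_\sigma$ that attain $u_i(y_i)$. Otherwise it sets all these flows to zero. By Lemma 6, the flows sum to at most 2. The agent names each leaf $\sigma$ with probability $f_{i\sigma}/2$, and names an arbitrary leaf with the remaining probability.

The score is at least $\frac1{2n}\mathbb E\sum_if_{is}$, so $\mathbb E\sum_if_{is}\le2$. If the bundles are feasible, then the total utility is at most $D+\sum_if_{is}$ by Lemma 6. If they are not, it is zero. □

**Theorem 9.** *Let $U$ be a canonical function that is homogeneous of degree one and not identically zero. Consider the instances with $n$ agents, $n^7$ resources, $u_{\max}=2$, and route utilities with coefficients in $\{0,1\}$. Suppose that on each of them an $(r,B)$-scheme finds, with probability at least $2/3$, a feasible allocation within a factor $\alpha\ge1$ of the maximum of $U$. Then*
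$$r+1\ \ge\ \frac{n}{3\alpha\,(8+\log_nB)} .$$

The function $U$ may be the sum, the minimum, or the geometric mean (Nash welfare). In particular, the bound applies to every scheme that is $\alpha$-fair with probability $2/3$.

*Proof.* We may assume $r+1\le n$. Apply Proposition 8 with $b=n$, so that $h\le6+\log_nB$. If $D>n$, the claim follows from $D=(r+1)h$. Otherwise the instance has $DbM\le n^7$ resources, and we add unused resources to reach exactly $n^7$.

Let $\bar x$ be the mean of the entries of $\mathbf x$. Symmetry and concavity give $U(\mathbf x)\le U(\bar x\mathbf 1)=\bar x\,U(\mathbf 1)$. On a good instance the maximum of $U$ is at least $U(\mathbf 1)>0$. So whenever the scheme succeeds on a good instance, its total utility is at least $n/\alpha$.

This happens with probability at least $2/3-1/(2n)\ge1/3$. By Proposition 8,
$$\frac n{3\alpha}\le D+2\le(r+1)(8+\log_nB).\qquad□$$

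With messages of polynomial length, an $O(\log\rho)$-fair allocation therefore needs $\Omega(n/\log n)$ rounds. Started from empty bundles, the Tiered Protocol is a scheme whose messages are the rounded bundles $\hat v_i$. Its convergence time is thus optimal up to a polylogarithmic factor. For the Coordinated Algorithm, Theorems 2 and 9 give more.

**Corollary 10.** *Fix $c\ge7$ and $\epsilon>0$, and let $n$ be large. On instances with $\rho\le n^c$, for $1\le r\le n^{1-\epsilon}$, the best fairness ratio that an $(r,n^{c+2})$-scheme can guarantee with probability $2/3$ is $\Theta(n/r)$. The constants depend only on $c$ and $\epsilon$.*

### 4.4 Exchange economies

Goel and Nazerzadeh [13] also ask about economies in which the agents own the resources. The lower bound limits what can be achieved there too.

Give every agent the endowment $e=\mathbf 1/n$. A feasible allocation is in the *$\alpha$-core* if no nonempty coalition can divide its own endowments so that each member $i$ gets utility greater than $\alpha x_i$. An *$\alpha$-approximate equilibrium* has a feasible allocation and prices $l$ such that $\alpha x_i\ge u_i(y)$ whenever $l\cdot y\le l\cdot e$. The definition in [11] adds budget and clearing conditions, which we do not need.

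**Corollary 11.** *Suppose that on every instance in Theorem 9, with equal endowments, an $(r,B)$-scheme finds an $\alpha$-core allocation or an $\alpha$-approximate equilibrium with probability at least $2/3$. Then $r+1\ge n/\big(12\alpha(8+\log_nB)\big)$.*

*Proof.* An $\alpha$-approximate equilibrium is in the $\alpha$-core. Indeed, each member of a blocking coalition would need a bundle that costs more than its endowment, which is impossible in total.

Take an $\alpha$-core allocation of a good instance, and let $S$ be the set of agents with $x_i<1/(2\alpha)$. From its own endowments, $S$ can give each member utility $|S|/n$. So $|S|<n/2$, and the total utility is at least $n/(4\alpha)$. The proof of Theorem 9 now applies with $4\alpha$ in place of $\alpha$. □

These economies are Fisher markets with homogeneous utilities, so their equilibria solve a convex program (see [11]). Even so, no price adjustment process with polynomially long messages always reaches a constant-factor approximate equilibrium in $o(n)$ rounds.

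## 5 Agents with few routes

Leontief agents have one route, and the agents of section 4 have exponentially many. We now treat the range in between.

**Theorem 12.** *Suppose each agent has a route utility with at most $R$ routes, and all coefficients are at most $\rho$. There is a scheme with $O(\log^3\rho\cdot\log(R\rho))$ rounds and messages of $O(m\log\rho)$ bits whose allocation is $O(\log\rho)$-fair.*

This scheme needs a prescribed initial state. It is described and analyzed in appendix B. Its linear dependence on $\log R$ is necessary.

**Proposition 13.** *Suppose the hypothesis of Theorem 9 holds only for instances with at most $R$ routes per agent. Then*
$$r+1=\Omega\left(\frac{\min\{n/\alpha,\ \log R\}}{\log(nB)}\right).$$

*Proof.* Assume $r+1\le n$, and apply Proposition 8 with $b=2$. Then $D=O((r+1)\log(nB))$. If $D>\min\{n,\log_2R\}$, we are done. Otherwise each agent has $2^D\le R$ routes, and there are at most $4n^5\le n^7$ resources. As in Theorem 9, $D+2\ge n/(3\alpha)$. □

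Theorems 2 and 12 and Proposition 13 together give the fourth result stated in the introduction.

## Open Problems

1. For polynomial $\rho$ and $B$, the number of rounds needed for $O(\log\rho)$-fairness lies between $\Omega(n/\log n)$ and $n$. What is the right order, and can a protocol attain it from an arbitrary state?
2. The Tiered Protocol stays fair, but its state may keep moving. Can one also obtain convergence to a unique utility vector in nearly linear time?
3. Is Corollary 11 tight for finding approximate equilibria?

## A Majorization

Let $P_k(\mathbf x)$ be the sum of the $k$ smallest entries of $\mathbf x$, and let $P_k^*$ be its maximum over feasible allocations. Each $P_k$ is canonical.

**Theorem 14 ([16, 12]).** *Let $\mathbf x,\mathbf x'\in\mathbb R_+^n$ and $\alpha\ge1$. If $\alpha P_k(\mathbf x)\ge P_k(\mathbf x')$ for all $k$, then $\alpha U(\mathbf x)\ge U(\mathbf x')$ for every canonical $U$.*

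*Proof of Lemma 1.* Fix $k$. Let $\mathbf x^*$ attain $P_k^*$, and let $\xi$ be its $k$-th smallest entry. Equal division gives every agent utility at least $1/n$. Hence $P_k^*\ge k/n$ and $1/n\le\xi\le u_{\max}$. Choose the tier $\tau$ with $\tau\le\xi<2\tau$.

Capping at $\tau$ reduces each of the $k$ smallest entries of $\mathbf x^*$ by at most half, and turns each other entry into $\tau$. So
$$\mathrm{OPT}_\tau\ge P_k^*/2+(n-k)\tau.$$
On the other hand,
$$\sum_i\min\{\beta x_i,\tau\}\le\beta P_k(\mathbf x)+(n-k)\tau .$$
Thus $\beta P_k(\mathbf x)\ge P_k^*/2-\lambda\ge P_k^*/4$, and Theorem 14 applies. □

A standard example (compare [18, 12]) shows that a ratio of order $\log\rho$ is necessary. Take one resource and $u_i(y)=2^{i-1}y$, so that $\rho=2^{n-1}$. Giving the share $2^{k-i-1}$ to each agent $i\ge k$ shows that $P_k^*\ge2^{k-2}$. Every feasible allocation satisfies
$$\sum_k\frac{P_k(\mathbf x)}{P_k^*}\le\sum_k\sum_{i\le k}2^{i-k+1}y_i\le4 .$$
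So its fairness ratio is at least $n/4=\Omega(\log\rho)$.

## B Proof of Theorem 12

We combine multiplicative updates of route flows, as in [19, 5], with the truncated dual certificate of Cho and Goel [7]. Let
$$l_0=\frac1{16\rho^2},\qquad f_0=\frac1{R\rho^2},\qquad\beta=16\ln(32\rho^4),\qquad T=\lceil2\beta\ln(\rho/f_0)\rceil .$$

Each route has a flow $f_{i\ell}$, which starts at $f_0$ and never decreases. Let $F_i=\sum_\ell f_{i\ell}$, and let $\Lambda_j$ be the total consumption of resource $j$. Initially $F_i\le1/n$ and $\Lambda_j\le1$.

In every round each agent reports its consumption, rounded up. Let $\hat\Lambda_j$ be the reported total. The price of resource $j$ is $l_j=l_0e^{\hat\Lambda_j/16}$. With $G_j=l_0e^{\Lambda_j/16}$, we have $G_j\le l_j\le2G_j$.

Let $w_i=\min_\ell l\cdot a_{i\ell}$ and $\tilde w_i=\min\{1,w_i\}$. These never decrease. Since $u_i(\mathbf 1)\le\rho$, every route has a coefficient of at least $1/\rho$, and so $w_i\ge l_0/\rho$.

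**The scheme.** Go through the tiers $\tau$ in increasing order. For each tier, let $\theta$ increase through the powers of two, from the largest one not exceeding $l_0/\rho$ up to 1. Stage $(\tau,\theta)$ lasts $T$ rounds. In each of them, every agent with $F_i<\tau$ multiplies by $1+1/\beta$ the flow on each of its routes that costs at most $\theta$. At the end, agent $i$ receives $y_i=\frac1\beta\sum_\ell f_{i\ell}a_{i\ell}$. The number of rounds is $O(\log^3\rho\cdot\log(R\rho))$.

*Cost of the flow.* At the end of stage $(\tau,\theta)$, every agent has $F_i\ge\tau$ or $w_i>\theta$. Otherwise the flow on its cheapest route would have grown in all $T$ rounds, to at least $\rho\ge\tau$.

It follows that whenever an agent increases the flow on a route, the route costs at most $\theta\le2\tilde w_i$. In the first stage of a tier this holds because $\theta\le l_0/\rho$. In a later stage it holds because the previous stage ended with $w_i>\theta/2$. Note also that $F_i\le2\tau$ throughout tier $\tau$.

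*Feasibility.* We show by induction on the rounds that $\Lambda_j\le\beta$ and that, during tier $\tau$,
$$\sum_jl_j\le\lambda+\sum_i\tilde w_i\min\{F_i,\tau\}.\tag{5}$$
In a round that starts with all $\Lambda_j\le\beta$, each load grows by some $\Delta\Lambda_j\le1$. Hence
$$\sum_j\Delta G_j\le\frac18\sum_jl_j\,\Delta\Lambda_j\le\frac14\sum_i\tilde w_i\,\Delta F_i .$$
Sum this over the rounds so far, and use that $\tilde w_i$ never decreases. We get
$$\sum_jl_j\le2\sum_jG_j\le4ml_0+\frac12\sum_i\tilde w_iF_i .$$
Since $4ml_0\le\lambda$ and $F_i\le2\tau$, this gives (5). In turn, (5) gives $G_j\le\lambda+n\tau\le2\rho^2$, that is, $\Lambda_j\le\beta$. So the final allocation is feasible, and each report takes $O(m\log\rho)$ bits.

*Fairness.* Consider the end of tier $\tau$, and let $\mathbf x^*$ be the utility vector of any feasible allocation. Each unit of utility costs agent $i$ at least $w_i$, so $\sum_i\tilde w_ix_i^*\le\sum_jl_j$. The last stage had $\theta=1$, so $\tilde w_i<1$ implies $F_i\ge\tau$. Together with (5), this gives
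$$\sum_i\min\{x_i^*,\tau\}\le\sum_i\tilde w_ix_i^*+\sum_i(1-\tilde w_i)\tau\le\lambda+\sum_i\min\{F_i,\tau\}.$$
Flows only grow afterward, and $\beta u_i(y_i)\ge F_i$ at the end. By Lemma 1, the allocation is $4\beta$-fair. □
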